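\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ropt}{r^{\mathrm{opt}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spann}{span}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\diag}{diag}

\title{The Cost of Derivative-Free Subspace Selection in Linear Ensemble Kalman Inversion: A Two-Thirds Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

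\begin{document}
\maketitle

\begin{abstract}
Ensemble Kalman Inversion (EKI) can be far more accurate when its subspace is spanned by the $J$ prior eigenvectors best suited to the model and the data. The selection rule of Harris and Schillings needs the whole Jacobian, which costs $n$ forward evaluations for a black box with $n$ parameters. We study how many evaluations are needed to reach the objective value of the best such subspace. For every linear forward map with a known norm bound, a randomised strategy comes within a factor $1+\varepsilon$ of this value after about $\varepsilon^{-3}J^{1/3}n^{2/3}$ exact evaluations. It uses no adjoint, and the conditioning enters only through logarithms. Its output need not be sparse, and its arithmetic cost is exponential in $J$.

For fixed $J$, forward maps of norm at most one, regularisation weight $\beta$ and prior eigenvalues with $k\lambda_k$ non-increasing, we prove that the optimal cost of a factor two is
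\[
\max_{k\le n}\min\{k^{2/3},\lambda_k/\beta\}
\]
up to logarithmic terms and factors. The lower bound covers all adaptive randomised strategies, with the number of observations unrestricted. For $\lambda_k=k^{-2}$ and $n\ge\beta^{-1/2}$ the cost is $\beta^{-1/4}$, whereas deterministic strategies need order $\beta^{-1/2}$. We also give a polynomial-time rule with an intermediate cost, and an extension to nonlinear maps under a tangential cone condition that uses directional derivatives.
\end{abstract}

\section{Introduction}
Many models that have to be calibrated to data are available only as simulation codes. Such a code can be run for any parameter, but it supplies no adjoint, and the number of runs is the main cost of the calibration.

Ensemble Kalman Inversion (EKI) \cite{ILS} was designed for this situation. Its particles never leave the affine hull of the initial ensemble, so the choice of that ensemble limits the attainable accuracy. The customary choice consists of the dominant eigenvectors of the prior covariance.

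Harris and Schillings \cite{HS} proposed to select $J$ eigenvectors using the forward map and the data as well. They computed the long-term objective value of each selection, took the best one as a benchmark, and found numerically that a greedy rule comes close to it. This rule reads the image of every eigenvector. For a linear black box that takes $n$ evaluations, which is enough to solve the full problem. They name a derivative-free version and the choice of ensemble sizes as directions for further work.

This paper asks how much of the gain remains when the selection has to be paid for. We determine, for fixed $J$ and a broad class of priors, the number of forward evaluations needed to match the benchmark of \cite{HS} within a constant factor, up to logarithms.

\subsection{Literature overview}
The linear dynamics of EKI are described in \cite{SS,BW,HS}, and Tikhonov regularisation was incorporated in \cite{CST}. Error bounds for ensembles built from the prior appear in \cite{AS,PS}. Dropout \cite{LRT} and noise injection \cite{LLSW} remove the subspace restriction and give convergence to the full minimiser, at a guaranteed cost that grows at least linearly in $n$. This is unavoidable: without the transpose, even well-conditioned linear problems require order $n$ evaluations \cite{LRT,DEM}; see also \cite{HHT}. These lower bounds concern the full minimiser and leave open the cost of matching the best $J$-term solution.

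That task is a form of sparse ridge regression. If products with the transpose are allowed, it can be handled by sketching the rows \cite{Mai}. Without them, the closest results we know come from sparse zeroth-order and stochastic optimisation \cite{ZORO,dV,JKT}. Their costs are almost independent of $n$, but they assume compressible gradients or depend polynomially on a condition number, which here grows like $1/\beta$. The barrier in \cite{LMW} is about running time and output sparsity, not about evaluations. We are not aware of an earlier bound for forward evaluations that is sublinear in $n$ and polylogarithmic in the condition number.

Our proofs use several established ideas. Alternating optimal design \cite{KW} with elimination is standard for linear bandits \cite{LS}, as are exponential weights with estimated losses \cite{BCK}. Candidates from a finite family of matrices are eliminated by matrix-vector products in \cite{Amsel}. Reducing variance by first removing a randomly found range \cite{HMT} is the principle of Hutch++ \cite{Hutch}. The lower bound stops a likelihood comparison when the queries align with a planted vector, in the spirit of \cite{SER}.

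\subsection{Main ideas and contributions of the paper}
An ensemble of $M$ particles costs $M$ evaluations, but their images have $M^2$ inner products. These can be used to estimate the residuals of all candidate solutions at once. The estimate is poor if a few directions dominate the forward map, but such directions are captured by a random ensemble and removed by EKI. What remains is an error of relative size about $n/M^{3/2}$, which explains the exponent $2/3$. Resampling from the candidates that survive repeats the step at a smaller scale. The contributions are the following.
\begin{itemize}
\item For linear maps with a known norm bound and any prior, we give a derivative-free strategy that matches the best subspace in any finite library, up to a factor $1+\varepsilon$ (Theorem \ref{thm:upper}). It may combine more than $J$ eigenvectors, and it processes a list whose length is exponential in $J$.
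\item We prove a lower bound for all adaptive randomised strategies, with no restriction on the number of observations (Theorem \ref{thm:lower}). If $k\lambda_k$ is non-increasing or $\beta$ is small, the bounds agree up to logarithms. They do so for the benchmark of \cite{HS} when $J$ is fixed, and for the hardest library of size at most $n^{2J}$ for every $J$ (Corollary \ref{cor:law}).
\item We show that deterministic strategies cannot substantially improve on the dominant eigenvectors in the worst case (Proposition \ref{prop:det}). We also give a simple randomised greedy rule that can do so in polynomial time (Proposition \ref{prop:greedy}).
\item We extend the upper bound to nonlinear maps with tangential cone constant $\eta\le1/10$. This uses directional derivatives and loses a factor $1+O(\eta)$ (Theorem \ref{thm:nonlinear}).
\end{itemize}
Sections \ref{sec:IP} and \ref{sec:EKI} fix the problem and the cost model. Section \ref{sec:main} contains the results and algorithms, Section \ref{sec:ex} evaluates them for algebraically decaying priors, and Section \ref{sec:concl} concludes. Technical lemmas and the longer proofs are in the appendices.

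\subsection{Notation}
We write $|\cdot|$ for the Euclidean norm and $|x|_R^2=\langle x,R^{-1}x\rangle$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$. A Gaussian vector or matrix has independent standard normal entries unless stated otherwise. The letters $c,C$ denote positive absolute constants that may change from line to line.

\section{Inverse Problem}\label{sec:IP}
Let $R\in\R^{n\times n}$ be a prior covariance with orthonormal eigenvectors $v_j$ and eigenvalues $\lambda_1\ge\dots\ge\lambda_n>0$. Given data $y\in\R^m$ and a weight $\beta>0$, the objective is
\begin{equation}\label{eq:Phi}
\Phi(u)=\frac12|Au-y|^2+\frac\beta2|u|_R^2 .
\end{equation}
\begin{assumption}\label{ass}
The forward map $A\in\R^{m\times n}$ is linear and $\|A\|\le1$. The number $m$ of observations is arbitrary.
\end{assumption}
This assumption holds throughout, except in Section \ref{sec:nonlinear}. Any known bound $\|A\|\le a$ reduces to it on replacing $(A,y,\beta)$ by $(A/a,y/a,\beta/a^2)$. We set
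\[
\mu_j=\lambda_j/\beta,\qquad \mu_{n+1}=0,\qquad \kappa=1+\mu_1 .
\]
In the \emph{whitened coordinates} $x_j=\mu_j^{-1/2}\langle u,v_j\rangle$ we have
\begin{equation}\label{eq:white}
2\Phi=|Bx-y|^2+|x|^2,\qquad Be_j=\mu_j^{1/2}Av_j ,
\end{equation}
and $\kappa$ bounds the condition number of the Hessian.

A \emph{library} is a finite nonempty family $\cL$ of linear subspaces of $\R^n$. Its benchmark is
\[
\ropt(\cL)=\min_{E\in\cL}\ \min_{u\in E}\Phi(u).
\]
For $1\le J\le n$, a \emph{$J$-library} has at most $n^{2J}$ members, each of dimension at most $J$. The main example is the eigenvector library
\[
\cL_J=\bigl\{\spann\{v_j:j\in\cJ\}:\ |\cJ|=J\bigr\}.
\]
The value $\ropt(\cL_J)$ is that of the brute-force variant `opt' in \cite{HS}.

\section{Ensemble Kalman Inversion}\label{sec:EKI}
Put $\tilde Au=(Au,\sqrt\beta R^{-1/2}u)$ and $\tilde y=(y,0)$. Deterministic EKI for \eqref{eq:Phi} is the system
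\[
\dot u^{(i)}=-C_t\tilde A^T(\tilde Au^{(i)}-\tilde y),
\]
where $C_t$ is the empirical covariance. Every particle converges to the minimiser of $\Phi$ over the affine hull of the initial ensemble; see \cite{BW} and \cite[Section 4.1]{HS}. By linearity, this limit can be computed from the images of the initial particles. The cost of controlling the ensemble is therefore the number of new vectors to which $A$ is applied.

A \emph{strategy with $N$ evaluations} knows $R,\beta,y$ and $\cL$. It chooses at most $N$ vectors one after another, receives their exact images under $A$, and returns some $\hat u\in\R^n$. Each choice may depend measurably on the earlier answers and on a random seed. This includes EKI with any derivative-free form of resampling, inflation, localisation or dropout.

Let $N^*(\cL)$ be the least $N$ for which some strategy achieves
\[
\P\bigl(\Phi(\hat u)\le2\ropt(\cL)\bigr)\ge2/3
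\]
for all $m$, $y$ and $A$ as in Assumption \ref{ass}.

\section{Derivative-Free Selection of the Ensemble}\label{sec:main}

\subsection{Deterministic Strategies}
We first show that the dominant eigenvectors are nearly optimal when randomisation is excluded.

\begin{proposition}\label{prop:det}
Let $\Pi_k$ be the orthogonal projection onto $\spann\{v_1,\dots,v_k\}$, where $0\le k\le n$. Then
\begin{equation}\label{eq:trunc}
\Phi(\Pi_ku)\le(1+\mu_{k+1})\Phi(u)\qquad\text{for all }u .
\end{equation}
Conversely, let $2N+2\le n$. For every deterministic strategy with $N$ evaluations there is a problem with $m=1$ on which $\Phi(\hat u)\ge(1+\mu_{2N+2}/2)\,\ropt(\cL_J)>0$.
\end{proposition}
\begin{proof}
Put $t=\sqrt\beta\,|u-\Pi_ku|_R$. By Cauchy--Schwarz,
\[
|A\Pi_ku-y|^2\le\bigl(|Au-y|+\sqrt{\mu_{k+1}}\,t\bigr)^2\le(1+\mu_{k+1})\bigl(|Au-y|^2+t^2\bigr).
\]
Adding $\beta|\Pi_ku|_R^2$ gives \eqref{eq:trunc}.

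For the converse, let $k=2N+2$ and run the strategy with $A=0$ and $y=1$. Restrict its queries and its output to the first $k$ whitened coordinates, and let $P$ project onto their orthogonal complement in $\R^k$. Since $\tr P\ge k/2$, some $P_{ii}$ is at least $1/2$. Take $B=\sqrt{\mu_k}\,(Pe_i)^T/|Pe_i|$, extended by zero. Then $\|A\|\le1$, the answers are unchanged and $A\hat u=0$, so $2\Phi(\hat u)\ge1$. On the line through $v_i$ the minimum of $2\Phi$ is $1/(1+\mu_kP_{ii})$.
\end{proof}

\subsection{Optimal Number of Forward Evaluations}
Randomised strategies do not have to evaluate every mode with $\mu_j\ge1$. In the next theorem, the first $\ell$ modes cost only about $\ell^{2/3}$ evaluations together.

\begin{theorem}\label{thm:upper}
Let Assumption \ref{ass} hold and let $\cL$ be a library of subspaces of dimension at most $J$, where $J\ge1$. Let $\varepsilon,\delta\in(0,1)$, $1\le\ell\le n$ and
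\[
L=\log|\cL|+J\log(3\kappa/\varepsilon)+\log(1/\delta).
\]
There is a strategy with at most
\begin{equation}\label{eq:cost}
C\varepsilon^{-3}\log(2\kappa)\Bigl(L^{1/3}\ell^{2/3}+L+\frac L\ell\sum_{j>\ell}\mu_j\Bigr)
\end{equation}
evaluations such that, for every $A$ and $y$, we have $\Phi(\hat u)\le(1+\varepsilon)\ropt(\cL)$ with probability at least $1-\delta$.
\end{theorem}

No incoherence, restricted isometry or rank condition is imposed on $A$, and the minimiser of $\Phi$ need not be sparse. The following lower bound applies even if a large approximation factor is accepted.

\begin{theorem}\label{thm:lower}
Let $R$ and $\beta$ be arbitrary, $\alpha\ge1$, $1\le J\le n$ and $c_0=10^{-5}$. Call a strategy \emph{$\alpha$-competitive for $\cL$} if $\P(\Phi(\hat u)\le\alpha\ropt(\cL))\ge2/3$ for all $m$, $y$ and $A$ as in Assumption \ref{ass}.
\begin{enumerate}
\item[(i)] Every $\alpha$-competitive strategy for $\cL_J$ with $N$ evaluations satisfies
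\[
N+1\ge c_0\max_{1\le k\le n}\min\{k^{2/3},\ \mu_k/\alpha\}.
\]
\item[(ii)] There is a $J$-library for which every $\alpha$-competitive strategy with $N$ evaluations satisfies
\[
N+J\ge c_0\max_{1\le k\le n}\min\{J^{1/3}k^{2/3},\ J\mu_k/\alpha\}.
\]
\end{enumerate}
\end{theorem}

Both theorems are proved in Appendix \ref{app:B}. To compare them, define
\[
\cN(J)=\max_{1\le k\le n}\min\{J^{1/3}k^{2/3},\ J\lambda_k/\beta\}.
\]

\begin{corollary}[Two-Thirds Law]\label{cor:law}
Let Assumption \ref{ass} hold. Suppose that $k\lambda_k$ is non-increasing, or that $\beta\le\lambda_nn^{-2/3}$. Then, with the maximum taken over all $J$-libraries,
\[
c\,\bigl(J+\cN(J)\bigr)\le J+\max_{\cL}N^*(\cL)\le C\,\bigl(J+\cN(J)\bigr)\log^3(2n\kappa).
\]
For the eigenvector library,
\[
c\,\bigl(1+\cN(1)\bigr)\le1+N^*(\cL_J)\le CJ\,\bigl(1+\cN(1)\bigr)\log^3(2n\kappa).
\]
\end{corollary}
\begin{proof}
The lower bounds are Theorem \ref{thm:lower} with $\alpha=2$. For the upper bounds, use Theorem \ref{thm:upper} with $\varepsilon=1/2$ and $\delta=1/3$, so that $L\le CJ\log(2n\kappa)$.

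If $\beta\le\lambda_nn^{-2/3}$, then $\cN(J)=J^{1/3}n^{2/3}$ and we take $\ell=n$. Otherwise, let $\ell$ be the first index with $J\mu_\ell\le J^{1/3}\ell^{2/3}$, or $\ell=n$ if there is none. Taking $k=\ell-1$ in the definition of $\cN(J)$ when $\ell>1$, we obtain $J^{1/3}\ell^{2/3}\le J+2\cN(J)$. Since $j\mu_j\le\ell\mu_\ell$ for $j>\ell$, we also have
\[
\frac J\ell\sum_{j>\ell}\mu_j\le J\mu_\ell\sum_{\ell<j\le n}\frac1j\le J^{1/3}\ell^{2/3}\log n .
\]
Insert these bounds in \eqref{eq:cost}. The last claim follows from $\cN(J)\le J\cN(1)$.
\end{proof}

\subsection{The Resampling Strategy}\label{sec:alg}
We now describe the strategy of Theorem \ref{thm:upper}. At the end of the proof, $\varepsilon$ will be replaced by $\varepsilon/14$.

\subsubsection{Candidates}
Let $d$ be the number of indices with $\mu_j\ge\varepsilon$. If $y=0$ or $d=0$, then $\hat u=0$ suffices, by \eqref{eq:trunc} in the second case. Otherwise we rescale so that $|y|=1$. For $x\in\R^d$ set
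\[
u(x)=\sum_{j\le d}\Bigl(\frac{\mu_j}{1+\mu_j}\Bigr)^{1/2}x_jv_j,\qquad Tx=\tilde Au(x),\qquad \rho(x)=|Tx-\tilde y| ,
\]
and let $Q=\diag(1+\mu_j)_{j\le d}$. A product with $T$ costs one evaluation. We have $\rho(x)^2=2\Phi(u(x))$ and $\beta|u(x)|_R^2=|x|_Q^2$, and hence
\begin{equation}\label{eq:norms}
\|T\|\le1,\qquad \kappa^{-1/2}|x|\le|x|_Q\le\rho(x),\qquad \rho(x)\ge\kappa^{-1/2}.
\end{equation}
The last inequality follows from $1\le|Au(x)-y|+\sqrt{\mu_1}\,|x|_Q\le\sqrt\kappa\,\rho(x)$.

For $E\in\cL$, regard $\Pi_dE$ as a subspace of $\R^d$ in these coordinates. The minimiser of $\rho$ on it has $\rho\le\rho(0)=1$, so it lies in the ball of radius $\sqrt\kappa$ of that subspace. Choose an $\varepsilon\kappa^{-1/2}$-net of this ball with at most $(3\kappa/\varepsilon)^J$ points. Let $\cC$ be the union of these nets and $\{0\}$. It does not depend on $A$.

Let $x^\circ$ minimise $\rho$ on $\cC$ and put $\rho_\circ=\rho(x^\circ)$. By \eqref{eq:trunc} and \eqref{eq:norms},
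\begin{equation}\label{eq:net}
\kappa^{-1}\le\rho_\circ^2\le1,\qquad \rho_\circ^2\le2(1+\varepsilon)^3\ropt(\cL).
\end{equation}

\subsubsection{Ensemble Covariance}
Define
\begin{equation}\label{eq:nu}
\nu=1+\frac1\ell\sum_{\ell<j\le d}(1+\mu_j)\le\frac2\varepsilon\Bigl(1+\frac1\ell\sum_{j>\ell}\mu_j\Bigr).
\end{equation}
The next lemma supplies the covariances from which ensembles are drawn. It is a variant of the Kiefer--Wolfowitz theorem \cite{KW}. The square-root term lets the decay of the prior replace the dimension $d$ by $\ell$.

\begin{lemma}\label{lem:design}
Let $s>0$ and $\theta=4s\nu/\ell$. Let $Z\subset\R^d$ be finite and nonempty, with $|z|_Q^2\le4s$ for all $z\in Z$. There is a convex combination $\Sigma$ of the matrices $zz^T$, $z\in Z$, with the following property. For
\[
K=\Sigma+\sqrt\theta\,\Sigma^{1/2},
\]
every $z\in Z$ can be written as $z=K^{1/2}w$ with $|w|^2\le4\ell$.
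\end{lemma}
\begin{proof}
The case $Z=\{0\}$ is trivial. For a probability vector $p$ on $Z$ put
\[
\Sigma(p)=\frac12\sum_{z\in Z}\bigl(p_z+|Z|^{-1}\bigr)zz^T .
\]
This matrix is positive definite on $\spann Z$, and we take inverses on that space. Let $\varphi(\sigma)=2\log(1+\sqrt{\sigma/\theta})$, so that $\varphi'(\sigma)=1/(\sigma+\sqrt{\theta\sigma})$.

Choose $p$ to maximise the smooth function $\tr\varphi(\Sigma(p))$, and set $\Sigma=\Sigma(p)$. The partial derivatives are $\frac12z^TK^{-1}z$. First-order optimality on the simplex gives, for each $z\in Z$,
\[
z^TK^{-1}z\le\sum_{z'\in Z}p_{z'}\,z'^TK^{-1}z'\le2\tr(\Sigma K^{-1})=2\sum_j\frac{\sqrt{\sigma_j}}{\sqrt{\sigma_j}+\sqrt\theta},
\]
where $\sigma_1\ge\sigma_2\ge\dots$ are the eigenvalues of $\Sigma$.

Let $\Pi$ project onto the coordinates $j>\ell$. The matrix $(I-\Pi)\Sigma^{1/2}$ has rank at most $\ell$, so the Eckart--Young--Mirsky theorem gives
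\[
\sum_{j>\ell}\sqrt{\sigma_j}\le\|\Pi\Sigma^{1/2}\|_*\le\|\Pi Q^{1/2}\|_F\,\|Q^{-1/2}\Sigma^{1/2}\|_F\le\sqrt{\ell\nu}\sqrt{4s}=\ell\sqrt\theta .
\]
Thus $z^TK^{-1}z\le2(\ell+\ell)$, and we take $w=K^{-1/2}z$.
\end{proof}

\subsubsection{Algorithm}
With a sufficiently large absolute constant $C_0$, set
\begin{gather*}
t_*=\lceil\log_2(4\kappa^2)\rceil,\qquad L'=\log\bigl(16(t_*+1)|\cC|/\delta\bigr),\qquad M=\bigl\lceil C_0(L'^{1/3}\ell^{2/3}+L')\bigr\rceil,\\
\gamma=4+M\nu/\ell,\qquad M'=\bigl\lceil C_0\varepsilon^{-2}L'(\nu+\ell/M)\bigr\rceil .
\end{gather*}
In each stage, $\Xi_0,\Xi_1,\Xi_2\in\R^{d\times M}$ and $\xi_1,\dots,\xi_{M'}\in\R^d$ are fresh independent Gaussians.

\medskip
\noindent\textbf{Algorithm Eliminate.} Start with $\cC_0=\cC$ and $S=\{0\}$. For $t=0,\dots,t_*$, as long as $\cC_t\ne\emptyset$, put $s=4\kappa2^{-t}$ and $\Delta=\gamma s$, and do the following.
\begin{enumerate}
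\item \emph{Design.} Pick $x_0\in\cC_t$ and apply Lemma \ref{lem:design} to $\cC_t-x_0$. This gives $\Sigma$, $K$ and vectors $w_x$ with $x-x_0=K^{1/2}w_x$.
\item \emph{Enlarge the ensemble.} Evaluate $T\Sigma^{1/2}\Xi_0$ and replace $S$ by $S+\im(\Sigma^{1/2}\Xi_0)$. Let $P$ be the orthogonal projection onto $(TS)^\perp$, and write
\[
F=PTK^{1/2},\qquad f(x)=P(Tx-\tilde y).
\]
Thus $f(x)=f(x_0)+Fw_x$ for $x\in\cC_t$. A product with $F$ costs one evaluation.
\item \emph{Average.} Let $D=92\sqrt{\Delta\ell/M}$ and $\tau=D^{-1}\sqrt{L'/M'}$, and let $\pi_1$ be uniform on $\cC_t$. For $i=1,\dots,M'$, evaluate $f$ at $\bar x_i=\sum_x\pi_i(x)x$ and record the minimiser of $\rho$ on $\bar x_i+S$. With $a_i=f(\bar x_i)/|f(\bar x_i)|$, or $a_i=0$ if $f(\bar x_i)=0$, set
\[
\pi_{i+1}(x)\propto\pi_i(x)\exp\bigl(-\tau\langle a_i,F\xi_i\rangle\langle\xi_i,w_x\rangle\bigr).
\]
\item \emph{Eliminate.} Evaluate $f(x_0)$, $F\Xi_1$ and $F\Xi_2$. For $x\in\cC_t$ compute
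\[
e(x)=\bigl\langle f(x_0)+M^{-1}F\Xi_1\Xi_1^Tw_x,\ f(x_0)+M^{-1}F\Xi_2\Xi_2^Tw_x\bigr\rangle ,
\]
and keep $\cC_{t+1}=\{x\in\cC_t:\ |x|_Q^2\le s/2,\ e(x)\le\Delta/4\}$.
\end{enumerate}
Return $\hat u=u(\hat x)$, where $\hat x$ is the recorded point with the smallest value of $\rho$.
\medskip

The minimiser on $x+S$ is the EKI limit of an ensemble with that affine hull, and its residual norm is $|f(x)|$. Step 4 therefore predicts the outcome of EKI for every candidate from $2M+1$ evaluations.

\subsection{A Polynomial-Time Greedy Rule}
Algorithm Eliminate saves evaluations at the price of a long list of candidates. The following rule is much simpler and returns a set of eigenvectors, as the greedy rule of \cite{HS} does. It admits a mode once a running sum of noisy scores crosses a threshold. In this it resembles the adaptive inverse scale space method \cite{BMBO}, which uses exact gradients.

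We use the whitened coordinates \eqref{eq:white}, write $\rho=\sqrt{2\Phi}$, and assume $y\ne0$. Fix $0\le\ell<n$, $\delta\in(0,1)$, $L=\log(2n/\delta)$ and an integer $M\ge16L$. Put $h=3\sqrt{\mu_{\ell+1}LM}$.

\medskip
\noindent\textbf{Algorithm Admit.} Start with $\cJ=\{1,\dots,\ell\}$ and counters $c_j=0$ for $j>\ell$. For $i=1,\dots,M$, do the following.
\begin{enumerate}
\item Let $x_i$ minimise $\rho$ over vectors supported on $\cJ$.
\item Draw a Gaussian vector $\xi_i$ on the coordinates $j>\ell$, and add $\xi_{i,j}\langle B\xi_i,y-Bx_i\rangle/\rho(x_i)$ to each $c_j$.
\item Add to $\cJ$ every $j$ with $|c_j|>2h$. Stop if $|\cJ|>\ell+M$.
\end{enumerate}
Return the last $x_i$ computed.

\begin{proposition}\label{prop:greedy}
Under Assumption \ref{ass}, Algorithm Admit uses at most $\ell+2M$ evaluations. With probability at least $1-\delta$, simultaneously for all $J$,
\[
\Phi(\hat u)\le\Bigl(1+12\sqrt{J\mu_{\ell+1}L/M}\Bigr)^2\ropt(\cL_J).
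\]
\end{proposition}
The proof is in Appendix \ref{app:B}.

\subsection{Nonlinear Forward Operator}\label{sec:nonlinear}
Now replace $Au$ by $G(u)$ in \eqref{eq:Phi} and in the definition of $\ropt$. As in \cite{HS}, we relinearise at the current estimate. A product with the linearised map is a directional derivative $G'(v)z$, the limit of an ensemble difference quotient as the spread tends to zero. We count exact directional derivatives and do not analyse a finite spread. The nonlinearity is restricted by the tangential cone condition \cite{HNS}.

\begin{theorem}\label{thm:nonlinear}
Let $G:\R^n\to\R^m$ be continuously differentiable and let
\[
U=\{u:\sqrt\beta\,|u|_R\le3|G(0)-y|\}.
\]
Suppose that, for some $0\le\eta\le1/10$ and all $u,v\in U$,
\[
\|G'(v)\|\le1,\qquad|G(u)-G(v)-G'(v)(u-v)|\le\eta\,|G(u)-G(v)| .
\]
Set $u_0=0$. Obtain $u_{i+1}$ by applying Theorem \ref{thm:upper} to the map $G'(u_i)$ and the data $y-G(u_i)+G'(u_i)u_i$. Then, for $t=\lceil\log_3(2\sqrt\kappa/\varepsilon)\rceil$, with probability at least $1-t\delta$,
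\[
\Phi(u_t)\le(1+\varepsilon)^2(1+7\eta)^2\,\ropt(\cL).
\]
Each step uses one value of $G$ and at most $N+1$ directional derivatives, where $N$ is the bound \eqref{eq:cost}. No adjoint is used.
\end{theorem}
\begin{proof}
Write $\rho=\sqrt{2\Phi}$, and let $\rho_v$ be the same quantity for the linearisation at $v$. The cone condition gives
\begin{equation}\label{eq:cone}
|\rho(u)-\rho_v(u)|\le\eta\bigl(\rho(u)+\rho(v)\bigr),\qquad u,v\in U .
\end{equation}
Let $u^\circ$ attain $\ropt(\cL)$ and put $\rho_\circ=\rho(u^\circ)$. Since $\rho_\circ\le\rho(0)$, we have $u^\circ\in U$. Also $\rho(0)\le|G(u^\circ)-y|+|u^\circ|\le\sqrt\kappa\,\rho_\circ$.

Assume inductively that $\rho(u_i)\le3\rho(0)$, so that $u_i\in U$. If step $i$ succeeds, then
\[
\rho_{u_i}(u_{i+1})\le(1+\tfrac\varepsilon2)\rho_{u_i}(u^\circ)\le(1+\tfrac\varepsilon2)\bigl((1+\eta)\rho_\circ+\eta\rho(u_i)\bigr)\le3\rho(0).
\]
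Hence $u_{i+1}\in U$, and \eqref{eq:cone} yields
\[
(1-\eta)\rho(u_{i+1})\le(1+\tfrac\varepsilon2)(1+\eta)\rho_\circ+\tfrac52\eta\,\rho(u_i).
\]
This implies $\rho(u_{i+1})\le3\rho(0)$ and closes the induction. For $\eta\le1/10$ we have $\frac52\eta/(1-\eta)\le\frac13$ and $(1+\eta)/(1-\frac72\eta)\le1+7\eta$. Therefore
\[
\rho(u_t)\le3^{-t}\sqrt\kappa\,\rho_\circ+(1+\tfrac\varepsilon2)(1+7\eta)\rho_\circ\le(1+\varepsilon)(1+7\eta)\rho_\circ .\qedhere
\]
\end{proof}

\section{Algebraically Decaying Priors}\label{sec:ex}
Let $\lambda_j=j^{-a}$ with $a\ge1$. Fix $J$, and let $\beta\to0$ with $n\ge\beta^{-1/a}$. The two terms in $\cN(1)$ balance at $k\approx\beta^{-3/(3a+2)}$. The table gives the order of the number of evaluations that guarantees $\Phi(\hat u)\le2\ropt(\cL_J)$ under Assumption \ref{ass}. The last two rows hold with probability at least $2/3$ and omit logarithms of $n/\beta$.
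\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|l|}
\hline
Strategy & general $a$ & $a=2$ & Status\\\hline
Dominant eigenvectors & $\beta^{-1/a}$ & $\beta^{-1/2}$ & optimal among deterministic strategies\\
Algorithm Admit & $\beta^{-1/(a+1)}$ & $\beta^{-1/3}$ & upper bound, polynomial time\\
Algorithm Eliminate & $\beta^{-2/(3a+2)}$ & $\beta^{-1/4}$ & optimal among all strategies\\\hline
\end{tabular}
\end{center}
The linear experiments of \cite{HS} use quadratic decay. For that decay, the optimal cost is essentially the square root of the number of dominant eigenvectors that gives the same guarantee.

\section{Conclusion and Outlook}\label{sec:concl}
For linear problems, the accuracy of the best $J$ prior eigenvectors can be reached without the Jacobian, and with polynomially fewer evaluations than forming it would take when $J$ is fixed and $\kappa$ is polynomial in $n$. Under the hypotheses of Corollary \ref{cor:law}, the optimal cost for fixed $J$ is read off from the crossing of $k^{2/3}$ with $\lambda_k/\beta$.

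Several questions remain. The dependence on $J$ is sharp for the hardest $J$-library, but for $\cL_J$ itself our bounds differ by a factor of up to $J$. We do not know whether the optimal cost can be attained with arithmetic that is polynomial in $J$ as well as $n$. The hard instances have about as many observations as evaluations, so fewer evaluations may suffice when $m$ is small. Finally, our constants are large, evaluations are assumed exact, and we have not tested the algorithms numerically.

\appendix
\section{Technical results}\label{app:A}
We use the following standard bounds. Let $H$ be a fixed matrix, $\Xi$ a Gaussian matrix with $M$ columns, $W$ a Gaussian $k\times M$ matrix with $k\le M$, $\zeta$ a Gaussian vector and $t>0$. Each of the inequalities
\begin{equation}\label{eq:gauss}
\begin{gathered}
s_{\min}(W)\ge\sqrt M-\sqrt k-t,\qquad\|W\|\le\sqrt M+\sqrt k+t,\\
\|H\Xi\|\le\|H\|_F+\|H\|(\sqrt M+t),\qquad|H\zeta|\le\|H\|_F+t\|H\|
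\end{gathered}
\end{equation}
fails with probability at most $e^{-t^2/2}$; see \cite[Theorem II.13]{DS} and \cite[Section 10]{HMT}. Moreover, $|\chi^2_M-M|\le2\sqrt{Mt}+2t$ with probability at least $1-2e^{-t}$ \cite[Lemma 1]{LM}.

\begin{lemma}\label{lem:deflate}
Let $H$ be fixed, let $\Xi\in\R^{d\times M}$ be Gaussian with $M\ge4$, and let $\Pi$ be the orthogonal projection onto $\im(H\Xi)^\perp$. With probability at least $1-2e^{-M/32}$,
\[
\|\Pi H\|\le16\|H\|_F/\sqrt M .
\]
\end{lemma}
\begin{proof}
Let $k=\min\{d,\lfloor M/4\rfloor\}$. Split $H=H_1+H_2$ by projecting onto the leading $k$ right singular vectors and their complement. Then $\|H_2\|\le2\|H\|_F/\sqrt M$.

Use \eqref{eq:gauss} with $t=\sqrt M/4$. With the stated probability, $\|H_2\Xi\|\le\frac72\|H\|_F$ and $|\Xi^Tg|\ge\frac14\sqrt M|g|$ for all $g\in\im H_1^T$. A unit vector $a\perp\im(H\Xi)$ satisfies $\Xi^TH_1^Ta=-\Xi^TH_2^Ta$. Hence $|H_1^Ta|\le14\|H\|_F/\sqrt M$, and adding $|H_2^Ta|$ gives the claim.
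\end{proof}

\begin{lemma}\label{lem:sketch}
Let $H$ and $w$ be fixed, let $\Xi\in\R^{d\times M}$ be Gaussian, and let $1\le t\le M$. With probability at least $1-3e^{-t}$,
\[
|H(I-M^{-1}\Xi\Xi^T)w|\le8|w|\bigl(\|H\|_F+\sqrt t\,\|H\|\bigr)/\sqrt M .
\]
\end{lemma}
\begin{proof}
Assume $|w|=1$ and put $g=\Xi^Tw$. Since $(I-ww^T)\Xi$ is independent of $g$, the vector $\Xi\Xi^Tw$ has the law of $|g|^2w+|g|(I-ww^T)\zeta$, with $\zeta$ Gaussian and independent of $g$. With the stated probability,
\[
\bigl||g|^2/M-1\bigr|\le4\sqrt{t/M},\qquad|H(I-ww^T)\zeta|\le\|H\|_F+\sqrt{2t}\,\|H\| .
\]
In particular $|g|^2\le5M$. The claim follows because $4+\sqrt{10}\le8$.
\end{proof}

\begin{lemma}\label{lem:mgf}
If $\xi$ is Gaussian, $|g||w|\le D$ and $|\tau|D\le1/4$, then
\[
\E\exp\bigl(\tau(\langle g,\xi\rangle\langle\xi,w\rangle-\langle g,w\rangle)\bigr)\le e^{2\tau^2D^2}.
\]
\end{lemma}
\begin{proof}
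The nonzero eigenvalues of $(gw^T+wg^T)/2$ are among $(\langle g,w\rangle\pm|g||w|)/2$, whose squares sum to at most $D^2$. Diagonalise, and use $\E e^{a(\chi_1^2-1)}=e^{-a}(1-2a)^{-1/2}\le e^{2a^2}$ for $|a|\le1/4$.
\end{proof}

\begin{lemma}\label{lem:average}
In Step 3 of Algorithm Eliminate, condition on all earlier steps. Suppose that $x^\circ\in\cC_t$ and that $\|F\||w_x|\le D$ for all $x\in\cC_t$. With probability at least $1-2e^{-L'}$,
\[
\min_i|f(\bar x_i)|\le\rho_\circ+8D\sqrt{L'/M'} .
\]
\end{lemma}
\begin{proof}
Put
\[
\hat l_i(x)=\langle a_i,F\xi_i\rangle\langle\xi_i,w_x\rangle,\qquad l_i(x)=\langle a_i,Fw_x\rangle,\qquad \bar l_i=\sum_x\pi_i(x)l_i(x).
\]
We have $|l_i(x)|\le D$, and $\tau D\le1/4$ since $M'\ge16L'$. Let $Z_i=\sum_x\pi_i(x)e^{-\tau\hat l_i(x)}$. Lemma \ref{lem:mgf}, followed by Hoeffding's lemma for $\pi_i$, gives
\[
\E[Z_i\mid\xi_1,\dots,\xi_{i-1}]\le\exp\bigl(-\tau\bar l_i+\tfrac52\tau^2D^2\bigr).
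\]
Apply Markov's inequality to the resulting supermartingale, and to the one that Lemma \ref{lem:mgf} gives for $x^\circ$. As $M'\tau^2D^2=L'$, with probability at least $1-2e^{-L'}$ we have
\[
\sum_i\log Z_i\le-\tau\sum_i\bar l_i+\tfrac72L',\qquad\tau\sum_i\hat l_i(x^\circ)\le\tau\sum_il_i(x^\circ)+3L' .
\]
On the other hand, the product of the $Z_i$ telescopes:
\[
\prod_iZ_i=\frac1{|\cC_t|}\sum_xe^{-\tau\sum_i\hat l_i(x)}\ge e^{-L'-\tau\sum_i\hat l_i(x^\circ)} .
\]
Together these give $\tau\sum_i(\bar l_i-l_i(x^\circ))\le8L'$. Finally,
\[
\bar l_i-l_i(x^\circ)=\langle a_i,f(\bar x_i)-f(x^\circ)\rangle\ge|f(\bar x_i)|-\rho_\circ .
\]
Divide the previous bound by $\tau M'$.
\end{proof}

\begin{lemma}\label{lem:moments}
Let $J,k\ge1$. The uniform distribution $\pi$ on the unit sphere of $\R^k$ satisfies
\begin{equation}\label{eq:moments}
\E_{x\sim\pi}|\Pi x|^{2J}\le(3q/k)^J\quad\text{for every orthogonal projection $\Pi$ of rank $q\ge J$.}
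\end{equation}
So does some distribution on the sphere with at most $k^{2J}$ atoms. For $J=1$, so does the uniform distribution on $\{e_1,\dots,e_k\}$.
\end{lemma}
\begin{proof}
For the uniform distribution the expectation is the beta moment $\prod_{j=0}^{J-1}(q+2j)/(k+2j)$, which is at most $(3q/k)^J$.

The expectation depends only on the moments of degree $2J$, and there are at most $k^{2J}$ monomials of that degree. On the sphere, the vectors of these monomials form a compact subset of an affine hyperplane, because $|x|^{2J}=1$. By Carath\'eodory's theorem, their mean is a convex combination of at most $k^{2J}$ of them.

The last claim follows from $\sum_i|\Pi e_i|^2=q$.
\end{proof}

\section{Proofs of the Main Results}\label{app:B}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
We analyse Algorithm Eliminate. Let $P_-$ be the projection onto $(TS)^\perp$ at the start of stage $t$. We show by induction that, outside a small failure event, the following holds at that moment:
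\begin{equation}\label{eq:inv}
\begin{gathered}
|x|_Q^2\le s\ \text{ and }\ |P_-(Tx-\tilde y)|^2\le\Delta\quad\text{for all }x\in\cC_t,\\
x^\circ\in\cC_t\quad\text{if }\rho_\circ^2\le s .
\end{gathered}
\end{equation}
For $t=0$ this follows from $|x|_Q\le|x|\le\sqrt\kappa$ and $\rho(x)\le1+\sqrt\kappa$. Step 4 enforces the first inequality on every run, so Lemma \ref{lem:design} always applies. Assume \eqref{eq:inv} at stage $t$ and condition on the past.

\emph{Step 1: bounds on $F$.} Every $z\in\cC_t-x_0$ has $|P_-Tz|^2\le4\Delta$. Since $\Sigma$ is a convex combination of the matrices $zz^T$,
\[
\|P_-T\Sigma^{1/2}\|_F\le2\sqrt\Delta .
\]
Apply Lemma \ref{lem:deflate} to $H=P_-T\Sigma^{1/2}$. Its projection satisfies $\Pi P_-=P$. With probability at least $1-2e^{-L'}$, therefore,
\[
\|PT\Sigma^{1/2}\|\le32\sqrt{\Delta/M}.
\]
The choice of $\gamma$ gives $\theta=4s\nu/\ell\le4\Delta/M$. We also have $K\preceq2\Sigma+\frac\theta4I$, $\|PT\|\le1$ and
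\[
FF^T=PT\Sigma^{1/2}\bigl(PT\Sigma^{1/2}+\sqrt\theta\,PT\bigr)^T .
\]
It follows that
\begin{equation}\label{eq:F}
\|F\|^2\le\frac{2049\,\Delta}M\le\frac{46^2\Delta}M,\qquad\|F^TF\|_F=\|FF^T\|_F\le\frac{68\,\Delta}{\sqrt M}.
\end{equation}
From now on we condition on $\Xi_0$ as well and assume \eqref{eq:F}.

\emph{Step 2: accuracy of $e(x)$.} Fix $x\in\cC_t$. Write $f=f(x)$, $w=w_x$ and $E_j=I-M^{-1}\Xi_j\Xi_j^T$. Then $|f|^2\le\Delta$, $|w|^2\le4\ell$ and $e(x)=\langle f-FE_1w,f-FE_2w\rangle$. Hence
\[
e(x)-|f|^2=-\langle F^Tf,E_1w\rangle-\langle F^Tf,E_2w\rangle+\langle F^TFE_1w,E_2w\rangle .
\]
We use Lemma \ref{lem:sketch} four times, with parameter $L'\le M$. With $H=f^TF$, each of the first two terms has modulus at most
\[
C\|F\||f||w|\sqrt{L'/M}\le C\Delta\sqrt{\ell L'}/M .
\]
With $H=F^TF$ and \eqref{eq:F},
\[
|F^TFE_1w|\le C\sqrt{\frac\ell M}\Bigl(\frac\Delta{\sqrt M}+\frac{\sqrt{L'}\,\Delta}M\Bigr)\le\frac{C\sqrt\ell\,\Delta}M .
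\]
Conditionally on $\Xi_1$, take $H=(F^TFE_1w)^T$. The third term then has modulus at most $C\Delta\,\ell\sqrt{L'}/M^{3/2}$.

By the choice of $M$,
\begin{equation}\label{eq:M}
\ell\sqrt{L'}\le(M/C_0)^{3/2},\qquad\sqrt{\ell L'}=(L'^{1/3}\ell^{2/3})^{3/4}L'^{1/4}\le M/C_0 .
\end{equation}
For $C_0$ large, a union bound shows that with probability at least $1-12|\cC|e^{-L'}$,
\[
\bigl|e(x)-|f(x)|^2\bigr|\le\Delta/8\qquad\text{for all }x\in\cC_t .
\]

\emph{Step 3: the induction.} On this event, every $x\in\cC_{t+1}$ has $|f(x)|^2\le3\Delta/8\le\Delta/2$. Suppose that $\rho_\circ^2\le s/2$. Then $x^\circ\in\cC_t$, and $|x^\circ|_Q^2\le s/2$ by \eqref{eq:norms}. Since $\gamma\ge4$, we also have $e(x^\circ)\le s/2+\Delta/8\le\Delta/4$. Thus $x^\circ\in\cC_{t+1}$, and \eqref{eq:inv} holds at stage $t+1$.

\emph{Step 4: the output.} By \eqref{eq:net} there is a stage $t\le t_*$ with $s/2<\rho_\circ^2\le s$. The algorithm reaches it, because $x^\circ$ survives until then. By \eqref{eq:F}, $\|F\||w_x|\le D$, where $D^2=92^2s(\nu+4\ell/M)$. For $C_0$ large, Lemma \ref{lem:average} gives
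\[
\rho(\hat x)\le\rho_\circ+\varepsilon\sqrt s\le(1+2\varepsilon)\rho_\circ .
\]
Each stage fails with conditional probability at most $16|\cC|e^{-L'}=\delta/(t_*+1)$. With probability at least $1-\delta$, \eqref{eq:net} therefore gives $\Phi(\hat u)\le(1+\varepsilon)^7\ropt(\cL)$. Replacing $\varepsilon$ by $\varepsilon/14$ yields the factor $1+\varepsilon$.

\emph{Step 5: the cost.} A stage uses at most $3M+2M'+1$ evaluations. By \eqref{eq:M}, $\ell L'/M\le M$, so this is at most $C\varepsilon^{-2}(M+L'\nu)$. There are at most $C\log(2\kappa)$ stages, and $L'\le CL$. Now \eqref{eq:nu} gives \eqref{eq:cost}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Fix $k\le n$. Let $\pi$ be a finitely supported distribution on the unit sphere of the first $k$ whitened coordinates that satisfies \eqref{eq:moments}. Let $\cL$ consist of the lines through its atoms. We show that no strategy with
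\begin{equation}\label{eq:small}
q:=N+J\le c_0\min\{J^{1/3}k^{2/3},\ J\mu_k/\alpha\}
\end{equation}
is $\alpha$-competitive for $\cL$. Part (ii) then follows from Lemma \ref{lem:moments}, with $k$ attaining the maximum. Part (i) follows from the case $J=1$ with coordinate vectors, because $\ropt(\cL_{J'})\le\ropt(\cL)$ for every $J'\ge1$.

\emph{Step 1: the hard problems.} Assume \eqref{eq:small}. As $J\le q$, we have $q\le c_0^{3/2}k$ and $\alpha\le c_0\mu_k$. Set
\[
m=600q\le k,\qquad\omega=300q/k\le1/2,\qquad\sigma^2=\mu_k/(36k),
\]
and fix $y\in\R^m$ with $|y|^2=2\alpha$. Let $x\sim\pi$, and let $W\in\R^{m\times k}$ be Gaussian and independent of $x$. We compare two laws of the pair $(x,B)$:
\[
\P_0:\ B=\sigma W,\qquad\qquad\P_1:\ B=\sigma W(I-xx^T)+yx^T .
\]
In both cases $B$ vanishes on the coordinates $j>k$.

Under $\P_1$ we have $Bx=y$, so $2\ropt(\cL)\le1$. By \eqref{eq:gauss}, with probability at least $1-e^{-k/2}$,
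\[
\|B\|\le3\sigma\sqrt k+|y|\le\sqrt{\mu_k},
\]
and then $\|A\|\le1$. An $\alpha$-competitive strategy would therefore satisfy
\begin{equation}\label{eq:success}
\P_1\bigl(|A\hat u-y|^2\le|y|^2/2\bigr)\ge\tfrac23(1-e^{-k/2})>\tfrac12 .
\end{equation}
We show that this probability is below $1/3$ for each fixed value of the random seed.

\emph{Step 2: normalising the queries.} Treat the output as one more query. Restrict all queries to the first $k$ coordinates, apply Gram--Schmidt, skip dependent vectors, and add further ones if necessary. This gives orthonormal vectors $w_1,\dots,w_q$ with answers $z_t=Bw_t$. Each $w_t$ is determined by $z_1,\dots,z_{t-1}$, and $A\hat u\in\spann\{z_1,\dots,z_q\}$. The event in \eqref{eq:success} is thus contained in
\[
\mathcal S=\bigl\{|\mathrm{Proj}_{\spann\{z_1,\dots,z_q\}}\,y|^2\ge|y|^2/2\bigr\}.
\]
Put $a_t=\langle w_t,x\rangle$ and $\omega_t=\sum_{i\le t}a_i^2$, with $\omega_0=0$. Let $\tau$ be the largest $t\le q$ with $\omega_t\le\omega$. Since $\omega_{t+1}$ is determined by $(x,z_1,\dots,z_t)$, this is a stopping time. The event $\mathcal E=\{\tau<q\}\cup\mathcal S$ is determined by the stopped record $(x,z_1,\dots,z_\tau)$.

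Under $\P_0$ the queries are independent of $x$. Markov's inequality and \eqref{eq:moments} give
\[
\P_0(\tau<q)\le\bigl(3q/(k\omega)\bigr)^J=100^{-J}.
\]
Also under $\P_0$, the $z_t$ are independent with law $\mathrm N(0,\sigma^2I_m)$, so their span is uniformly distributed. Lemma \ref{lem:moments} in $\R^m$ gives $\P_0(\mathcal S)\le(6q/m)^J=100^{-J}$. Hence
\begin{equation}\label{eq:null}
\P_0(\mathcal E)\le50^{-J}.
\end{equation}

\emph{Step 3: conditional laws.} Under $\P_1$ and given $x$, the rows of $B$ are independent and normally distributed. For fixed orthonormal queries, the $i$th row of $(z_1,\dots,z_t)$ has mean $y_ia^T$ and covariance $\sigma^2(I-aa^T)$, where $a=(a_1,\dots,a_t)^T$. Each query is a function of the earlier answers, so the successive conditional laws are the same as for fixed queries.

For $t\le\tau$, define
\[
h_t=\frac{y-\sum_{i\le t}a_iz_i}{1-\omega_t},\qquad d_t=\frac{a_t^2}{1-\omega_{t-1}},
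\]
with $h_0=y$. Gaussian conditioning, with the identity $(I-aa^T)^{-1}a=a/(1-|a|^2)$, shows that on $\{t\le\tau\}$ the law of $z_t$ given $(x,z_1,\dots,z_{t-1})$ is
\begin{equation}\label{eq:cond}
\mathrm N\bigl(a_th_{t-1},\ \sigma^2(1-d_t)I_m\bigr).
\end{equation}
Here $d_t\le\min\{1/2,2a_t^2\}$, because $\omega_t\le1/2$. The relative entropy of \eqref{eq:cond} with respect to $\mathrm N(0,\sigma^2I_m)$ is
\begin{equation}\label{eq:kl}
\frac m2\bigl(-d_t-\log(1-d_t)\bigr)+\frac{a_t^2|h_{t-1}|^2}{2\sigma^2}\le2ma_t^4+\frac{a_t^2|h_{t-1}|^2}{2\sigma^2}.
\end{equation}

\emph{Step 4: total information.} A direct computation gives
\[
h_t-h_{t-1}=-\frac{a_t}{1-\omega_t}\,(z_t-a_th_{t-1}).
\]
By \eqref{eq:cond}, $h_{t\wedge\tau}$ is a $\P_1$-martingale. On $\{t\le\tau\}$ its increment has conditional second moment at most $4m\sigma^2a_t^2$. Since $\sum_{t\le\tau}a_t^2\le\omega$, Doob's inequality gives
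\[
\E_1\max_{t\le\tau}|h_t|^2\le4\bigl(|y|^2+4m\sigma^2\omega\bigr).
\]
Let $\mathrm{KL}$ be the relative entropy of the stopped record under $\P_1$ with respect to $\P_0$. The chain rule, \eqref{eq:kl} and \eqref{eq:small} yield
\[
\mathrm{KL}\le10m\omega^2+\frac{2\omega|y|^2}{\sigma^2}=5.4\cdot10^8\,\frac{q^3}{k^2}+43200\,\frac{q\alpha}{\mu_k}\le\frac J2 .
\]
Data processing for the indicator of $\mathcal E$ gives $\mathrm{KL}\ge\P_1(\mathcal E)\log(1/\P_0(\mathcal E))-\log2$. With \eqref{eq:null},
\[
\P_1(\mathcal S)\le\P_1(\mathcal E)\le\frac{J/2+\log2}{J\log50}<\frac13 .
\]
Averaging over the seed contradicts \eqref{eq:success}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:greedy}]
The algorithm evaluates at most $M$ random vectors and at most $\ell+M$ columns of $B$. We analyse it without the stopping rule, and show that this rule is inactive on the good event.

Write $\mu=\mu_{\ell+1}$. Let $g_i$ be the restriction of $B^T(y-Bx_i)/\rho(x_i)$ to the coordinates $j>\ell$. Then $|g_i|^2\le\mu$, and step $i$ adds $\xi_{i,j}\langle g_i,\xi_i\rangle$ to $c_j$. Let $c_j(t)$ be the counter after step $t$.

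Apply Lemma \ref{lem:mgf} with $\tau=\pm\sqrt{L/(\mu M)}$ and the maximal inequality for nonnegative supermartingales. With probability at least $1-2ne^{-3L+2L}=1-\delta$,
\[
\Bigl|c_j(t)-\sum_{i\le t}g_{i,j}\Bigr|\le h\qquad\text{for all }j>\ell\text{ and }t\le M .
\]
We work on this event. Let $t_j$ be the step at which $j$ is admitted, with $t_j=M$ if it never is, and put $\Theta_j=\sum_{i\le t_j}g_{i,j}$. Since $|c_j(t_j-1)|\le2h$, we have $|\Theta_j|\le3h+\sqrt\mu\le4h$ for every $j>\ell$.

Each admitted index has $|\Theta_j|>h$, while Cauchy--Schwarz gives
\[
\sum_j\Theta_j^2\le M\sum_i|g_i|^2\le M^2\mu .
\]
At most $M/(9L)\le M$ indices are therefore admitted, and the stopping rule is inactive.

The gradient of the convex function $\rho$ at $x_i$ vanishes on the index set used for $x_i$. Its other components are $-g_{i,j}$, and $x_i$ vanishes there. For any vector $z$ it follows that
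\[
\rho(x_M)\le\rho(x_i)\le\rho(z)+\sum_{j>\ell:\ t_j\ge i}g_{i,j}z_j .
\]
Averaging over $i$ gives $\rho(x_M)\le\rho(z)+(4h/M)\sum_j|z_j|$. If $z$ has at most $J$ nonzero entries, then $\sum_j|z_j|\le\sqrt J\,|z|\le\sqrt J\,\rho(z)$. Squaring and minimising over such $z$ proves the claim.
\end{proof}

\begin{thebibliography}{99}\small
\bibitem{AS} O. Al-Ghattas and D. Sanz-Alonso. Non-asymptotic analysis of ensemble Kalman updates: effective dimension and localization. arXiv:2208.03246.
\bibitem{Amsel} N. Amsel, P. Avi, T. Chen, F. D. Keles, C. Hegde, C. Musco, C. Musco and D. Persson. Query efficient structured matrix learning. arXiv:2507.19290.
\bibitem{BCK} S. Bubeck, N. Cesa-Bianchi and S. M. Kakade. Towards minimax policies for online linear optimization with bandit feedback. COLT, 2012.
\bibitem{BW} L. Bungert and P. Wacker. Complete deterministic dynamics and spectral decomposition of the linear ensemble Kalman inversion. \emph{SIAM/ASA J. Uncertain. Quantif.} 11, 2023.
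\bibitem{BMBO} M. Burger, M. M\"oller, M. Benning and S. Osher. An adaptive inverse scale space method for compressed sensing. \emph{Math. Comp.} 82, 2013.
\bibitem{ZORO} H. Cai, D. McKenzie, W. Yin and Z. Zhang. Zeroth-order regularized optimization (ZORO): approximately sparse gradients and adaptive sampling. \emph{SIAM J. Optim.} 32, 2022.
\bibitem{CST} N. K. Chada, A. M. Stuart and X. T. Tong. Tikhonov regularization within ensemble Kalman inversion. \emph{SIAM J. Numer. Anal.} 58, 2020.
\bibitem{DS} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces}, vol. I, 2001.
\bibitem{DEM} M. Derezi\'nski, E. N. Epperly and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
\bibitem{dV} W. de Vazelhes, H. Zhang, H. Wu, X.-T. Yuan and B. Gu. Zeroth-order hard-thresholding: gradient error vs.\ expansivity. NeurIPS, 2022.
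\bibitem{HHT} D. Halikias, M. E. Hochstenbach and A. Townsend. Transpose-free linear algebra. arXiv:2606.01335.
\bibitem{HMT} N. Halko, P.-G. Martinsson and J. A. Tropp. Finding structure with randomness. \emph{SIAM Rev.} 53, 2011.
\bibitem{HNS} M. Hanke, A. Neubauer and O. Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. \emph{Numer. Math.} 72, 1995.
\bibitem{HS} R. Harris and C. Schillings. Accuracy boost in ensemble Kalman inversion via ensemble control strategies. arXiv:2503.11308.
\bibitem{ILS} M. A. Iglesias, K. J. H. Law and A. M. Stuart. Ensemble Kalman methods for inverse problems. \emph{Inverse Problems} 29, 2013.
\bibitem{JKT} A. Juditsky, A. Kulunchakov and H. Tsyntseus. Sparse recovery by reduced variance stochastic approximation. \emph{Inf. Inference} 12, 2023.
\bibitem{KW} J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. \emph{Canad. J. Math.} 12, 1960.
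\bibitem{LS} T. Lattimore and C. Szepesv\'ari. \emph{Bandit Algorithms}. Cambridge University Press, 2020.
\bibitem{LLSW} J. Latz, A. Leroy, C. Schillings and S. Weissmann. Ensemble Kalman optimisation: breaking the subspace property. arXiv:2612.13136.
\bibitem{LM} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.} 28, 2000.
\bibitem{LMW} H. Lin, V. Mirrokni and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588.
\bibitem{LRT} S. Liu, S. Reich and X. T. Tong. Dropout ensemble Kalman inversion for high dimensional inverse problems. arXiv:2308.16784.
\bibitem{Mai} T. Mai, A. Munteanu, C. Musco, A. Rao, C. Schwiegelshohn and D. P. Woodruff. Optimal sketching bounds for sparse linear regression. AISTATS, 2023.
\bibitem{Hutch} R. A. Meyer, C. Musco, C. Musco and D. P. Woodruff. Hutch++: optimal stochastic trace estimation. SOSA, 2021.
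\bibitem{PS} F. Parzer and O. Scherzer. On convergence rates of adaptive ensemble Kalman inversion for linear ill-posed problems. arXiv:2104.10895.
\bibitem{SS} C. Schillings and A. M. Stuart. Analysis of the ensemble Kalman filter for inverse problems. \emph{SIAM J. Numer. Anal.} 55, 2017.
\bibitem{SER} M. Simchowitz, A. El Alaoui and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.
\end{thebibliography}
\end{document}
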